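# Smooth Byzantine-resilient aggregation for federated Gaussian process regression: the exact number of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-resilient federated Gaussian process regression (GPR) rests on one guarantee: at every test input, the aggregate lies in the convex hull of the benign predictions. We ask when such an aggregate can also be smooth. Suppose that $n$ agents, up to $f$ of them Byzantine, learn a function from $\mathbb R^d$ to $\mathbb R^q$ from noisy data. We prove that the cloud can keep this guarantee and, almost surely, bound the derivatives of the aggregate uniformly over attacks and test sets, if and only if
$$n\ge\max\{3f+d+q,\ (q+2)f+\lfloor d/q\rfloor+1\}.$$
The threshold is the same for every order of smoothness from two upward, and a convex program attains it. For scalar outputs it equals $3f+d+1$, and it also governs the reproducing kernel norm of the squared-exponential kernel. In contrast, a curvature bound for worst-case benign predictions requires $\Theta(2^df)$ agents.

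## 1. Introduction

Learned models are often differentiated. A controller linearizes a learned dynamics model, and a planner follows the gradient of a learned field. GPR suits these tasks because its predictive mean inherits the smoothness of the kernel. Robust aggregation can destroy this property. If the cloud trims the reports separately at each test input, a Byzantine agent whose report survives can move the output up at one input and down at the next. Smoothing the output afterwards may push it outside the range of the benign predictions, which forfeits the guarantee that trimming provides.

*Literature review.* Zhang, Yuan and Zhu (2025) aggregate local GPR predictions by a trimmed product of experts. For $n>4f$, their Lemma 2 shows that every retained report, and hence the aggregate, lies in the benign range. Their error bounds rest on this property. They treat each test input separately and do not study the aggregate as a function.

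In distributed computing the property is called validity (Dolev et al., 1986). Mendes and Herlihy (2013) and Vaidya and Garg (2013) study it for vectors in $\mathbb R^q$. A valid output requires $n>(q+1)f$, and asynchronous approximate agreement requires $n>(q+2)f$. We use their safe set. Abbas et al. (2022) obtain valid outputs from centerpoints. These works have no input variable. Boudou et al. (2026) observe that the coordinate-wise trimmed mean of Lipschitz maps is Lipschitz, which gives no control of higher derivatives.

Fefferman, Israel and Luli (2016) prove that a family of convex sets has a smooth selection whenever its small subfamilies have uniformly smooth ones. Jiang, Luli and O'Neill (2020) reduce the size of the subfamilies. For scalar outputs their theorem yields a valid aggregate of bounded curvature when $n>(2^{d+2}+1)f$; see Section 5.4. We know of no better bound obtainable directly from earlier results.

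*Contributions and distinctions.* Theorem 1 determines the exact number of agents for all $f$, $d$ and $q$. Its core is a smooth centerpoint theorem, which says how many generically moving points are needed for a point of given Tukey depth to move smoothly with them. The input dimension enters additively, where the bound above is exponential. Theorem 2 bounds the derivatives with high probability. Theorem 3 treats attackers who send smooth reports, and shows that the exponential cost is real when the benign predictions are worst-case.

*Notations and notions.* Let $\Omega=[0,1]^d$ and fix an integer $s\ge2$. The $C^s$ norm is the largest supremum on $\Omega$ of a partial derivative of order at most $s$. A *flat* is an affine subspace of $\mathbb R^q$. Points of a configuration are counted with multiplicity. A *selection* of a set-valued map $D$ on $\Omega$ is a function $F$ with $F(z)\in D(z)$ for all $z$.

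## 2. Preliminary

Given inputs $z_1,\dots,z_t$, outputs $Y\in\mathbb R^{t\times q}$ and noise variance $\sigma_e^2>0$, the GPR predictive mean is
$$g(z)=\sum_{j=1}^t\ker(z,z_j)\,\omega_j,\qquad \omega=(K+\sigma_e^2I)^{-1}Y. \tag{1}$$
Here $K$ is the Gram matrix and $\omega_j\in\mathbb R^q$ is the $j$th row of $\omega$.

Let $\mathcal H$ be the space of $\mathbb R^q$-valued functions whose components lie in the reproducing kernel Hilbert space of the squared-exponential kernel with length scale $\ell$. Its unit ball is bounded in $C^2$. It contains $P(z)e^{-\|z\|^2/2\ell^2}$ for every polynomial map $P$ (Steinwart, Hush and Scovel, 2006). Hence it is dense in $C^1(\Omega)$ and interpolates any finite data.

For $p=(p_1,\dots,p_h)\in(\mathbb R^q)^h$ with $h>f$, the *depth region* is the polytope
$$D(p)=\bigcap_{|T|=h-f}\operatorname{conv}\{p_i:i\in T\}.$$
By separation,
$$x\in D(p)\iff \#\{i:u\cdot(p_i-x)\ge0\}\ge f+1\ \text{ for all }u\ne0. \tag{2}$$
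By Helly's theorem, $D(p)\neq\emptyset$ when $h>(q+1)f$.

## 3. Problem formulation

### 3.1 Network model

A cloud communicates with $n$ agents. By time $t\ge1$, agent $i$ has observed a latent function $\eta:\Omega\to\mathbb R^q$ at fixed inputs $z_{i1},\dots,z_{it}$, with independent $\mathcal N(0,\sigma_i^2I_q)$ noise and $\sigma_i>0$. It computes its predictive mean $g_i$ by (1). We use full local GPR because the nearest-neighbor predictor of Zhang et al. is itself discontinuous.

Probabilities refer to the noise, with $\eta$ fixed. The coefficients $(\omega_{ij})$ then have an everywhere positive joint density. We suppress $t$; almost sure statements hold for all $t$ simultaneously.

### 3.2 Attack model

The agents in a set $H$ of size $h=n-f$ are benign. On a finite test set $Z\subset\Omega$, each reports $v_i=g_i|_Z$. The other $f\ge1$ agents may report anything and may know the benign predictions. The cloud knows $f$ but not $H$. We write $H=\{1,\dots,h\}$ and $g=(g_1,\dots,g_h)$.

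### 3.3 Objective

A *rule* maps a test set and the reports on it to an aggregate $\hat\mu:Z\to\mathbb R^q$. It is *valid* if, for all reports, all $z\in Z$ and all sets $S$ of $n-f$ agents,
$$\hat\mu(z)\in\operatorname{conv}\{v_i(z):i\in S\}. \tag{3}$$
Validity implies $\|\hat\mu(z)-\eta(z)\|\le\max_{i\in H}\|g_i(z)-\eta(z)\|$. We assume $n>(q+1)f$, so that valid rules exist.

Let $X$ be $C^s$ or $\mathcal H$, and put $\|v\|_{X,Z}=\inf\{\|F\|_X:F|_Z=v\}$. The *roughness* of a rule is
$$\rho_X=\sup_{Z}\ \sup_{\text{Byzantine reports}}\|\hat\mu\|_{X,Z}.$$
It depends only on the benign data. We seek a valid rule whose roughness is almost surely finite.

## 4. Smooth Byzantine-resilient aggregation

### 4.1 Algorithm statement

**Algorithm 1.**

*Step 1.* For each $z\in Z$, form the safe set $\Gamma(z)$ of all values allowed by (3).

*Step 2.* Output a minimizer of $\|v\|_{X,Z}$ subject to $v(z)\in\Gamma(z)$ for all $z\in Z$.

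For $q=1$, the set $\Gamma(z)$ is the interval that remains after removing the $f$ largest and $f$ smallest reports. If also $X=\mathcal H$, Step 2 minimizes $v^{\mathsf T}\ker(Z,Z)^{-1}v$ over a box. The output is then the mode of the Gaussian process prior conditioned on the trimmed intervals.

Write $D(z)=D(g(z))$ for the depth region of the benign predictions.

**Lemma 1.** *Algorithm 1 is valid, and satisfies $\rho_X\le\|F\|_X$ for every selection $F\in X$ of $D$. Conversely, if some valid rule has $\rho_X<\infty$, then $D$ has a $C^1$ selection.*

The proof is in Section 5.1.

### 4.2 Performance guarantee

**Assumption 1.** Each function $\ker(\cdot,z')$ is positive and $s$ times continuously differentiable on $\mathbb R^d$.

**Assumption 2.** There is an interior point $z_0\in\Omega$ such that, for each $i\in H$, the vectors $(\ker(z_0,z_{ij}),\nabla\ker(z_0,z_{ij}))$, $j\le t$, span $\mathbb R^{d+1}$.

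The squared-exponential kernel satisfies Assumption 1. It satisfies Assumption 2 as soon as no benign agent has all its inputs in one hyperplane. Only the impossibility results use Assumption 2. Define
$$n^*=\max\{3f+d+q,\ (q+2)f+\lfloor d/q\rfloor+1\}.$$

**Theorem 1.** *Let Assumption 1 hold.*

***Part I:** (Sufficiency) If $n\ge n^*$, Algorithm 1 with $X=C^s$ has $\rho_{C^s}<\infty$ almost surely.*

***Part II:** (Necessity) If $n<n^*$ and Assumption 2 holds, then with positive probability every valid rule has $\rho_{C^s}=\rho_{\mathcal H}=\infty$.*

***Part III:** (Kernel norm) If $n>n^*$, or if $n=n^*$ and $q=1$, Algorithm 1 with $X=\mathcal H$ has $\rho_{\mathcal H}<\infty$ almost surely.*

The proof is in Section 5.2. For $q=1$ and $n\ge3f+1$, an endpoint of $D(z)$ is already a Lipschitz selection. Removing its kinks costs exactly $d$ more agents, and higher smoothness costs no more. Setting $d=0$ in $n^*$ gives $(q+2)f+1$, the bound for asynchronous agreement.

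The next theorem quantifies the roughness for scalar outputs. Let $\bar g$ be the average of the benign predictions and $R=\max_{i\in H}\|g_i\|_{C^s}$. Let $\sigma>0$ be the smallest standard deviation of $g_i(z)$ over $i\in H$ and $z\in\Omega$. Let $E_L$ be the event that every $g_i-\bar g$ is $L$-Lipschitz for the maximum norm on $\Omega$.

**Theorem 2.** *Let Assumption 1 hold, $q=1$, $k=n-3f\ge d+2$ and $0<\delta\le L$. On $E_L$, outside an event of probability at most*
$$n\Big(\frac{2L}{\delta}\Big)^d\Big(\frac{en\delta}{(k-1)\sigma}\Big)^{k-1},$$
*Algorithm 1 with $X=C^s$ satisfies $\rho_{C^s}\le R+C_{s,d}\,L\,(L/\delta)^{s-1}$.*

The proof is in Section 5.3. For example, if $f\le n/4$ and $\delta=\sigma/50\le L$, the exceptional probability is at most $n(100L/\sigma)^d3^{-n/6}$.

**Theorem 3.** *Let $q=1$.*

***Part I:** (Smooth attackers) Let Assumptions 1 and 2 hold, and let $n\le3f+d-\lceil f/(d+1)\rceil$. With positive probability there is an attack under which every valid rule has $\sup_Z\|\hat\mu\|_{X,Z}=\infty$, although each Byzantine report is a benign prediction plus a constant.*

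***Part II:** (Worst-case benign predictions) Let the benign predictions range over the unit ball of $X=C^{1,1}(\mathbb R^d)$, the bounded functions with bounded Lipschitz gradient. Let $Z$ range over the finite subsets of $\mathbb R^d$. If $n\le(3\cdot2^{d-1}+1)f$, no valid rule has uniformly bounded roughness. If $n>(2^{d+2}+1)f$, Algorithm 1 does.*

The proof is in Section 5.4. By Part I, when $f\le d+1$, restricting the attackers to reports as smooth as the benign ones saves at most one agent. Part II is a short consequence of published finiteness principles. It shows that the randomness of the benign predictions cannot be dropped from Theorem 1 in favor of a uniform bound.

## 5. Proofs

### 5.1 Proof of Lemma 1

Validity holds by construction. Every set of $n-f$ agents contains $h-f$ benign ones. Hence $D(z)\subseteq\Gamma(z)$ under every attack, and $F|_Z$ is feasible in Step 2.

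For the converse, choose pairwise disjoint countable dense sets $Q_T\subset\Omega$, one for each $T\subset H$ of size $h-f$. At $z\in Q_T$, let all Byzantine agents report $g_{\min T}(z)$. Apply (3) to $T$ together with the Byzantine agents. This gives $\hat\mu(z)\in\operatorname{conv}\{g_i(z):i\in T\}$.

Let the test sets increase to $\bigcup_TQ_T$. The outputs have extensions bounded in $C^2$, so a subsequence converges in $C^1$ to some $F$. We have $F(z)\in\operatorname{conv}\{g_i(z):i\in T\}$ on $Q_T$, and hence on $\Omega$ by continuity. This holds for every $T$. ∎

### 5.2 Proof of Theorem 1

**Part I.** We first bound the number of benign predictions that a flat can contain. We then show that the depth region can lose its interior only when this bound is met exactly, and that in this case a fixed convex combination of the predictions stays in the region. A partition of unity finishes the proof.

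For $1\le c\le q$, put
$$m_c=q-c+1+\lfloor d/c\rfloor,\qquad \phi(c)=(c+1)f+m_c.$$
Then $h^*:=n^*-f=\max\{\phi(1),\phi(q)\}$.

**Lemma 2.** *We have $\phi(c)\le h^*$ for all $c$. If $c<q$ and $\phi(c)=h^*$, then $c$ divides $d$.*

*Proof.* Write $\phi(c)=f+q+1+\lfloor c(f-1)+d/c\rfloor$. The expression inside the floor is convex in $c$, which gives the first claim. The second is trivial for $c=1$. Let $1<c<q$ be a maximizer. Then $\phi(c)\ge\phi(1)$ gives $d/c\le f-1$, and $\phi(c)\ge\phi(c+1)$ gives $\lfloor d/c\rfloor\ge f-1$. Hence $d=c(f-1)$. ∎

Call a point of a configuration *dependent* if it is an affine combination of at most $q$ of the other points.

**Lemma 3.** *Almost surely, for every $z\in\Omega$ the configuration $p=g(z)$ has the following properties.*

*(a) A flat of codimension $c$ contains at most $m_c$ points.*

*(b) Suppose that $c<q$ divides $d$ and that a flat $\Lambda$ of codimension $c$ contains $m_c$ points. Then these points affinely span $\Lambda$, and they are exactly the dependent points.*

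*Proof.* We use the standard dimension count behind Bulinskaya's lemma. Let $\Psi:\mathbb R^N\to(\mathbb R^q)^h$ be smooth with $N\le hq-d-1$. We claim that almost surely $g(\Omega)$ misses the image of $\Psi$.

Condition on all $\omega_{ij}$ with $j\ge2$. The equation $g(z)=\Psi(y)$ reads
$$\omega_{i1}=\frac{\Psi_i(y)-\sum_{j\ge2}\ker(z,z_{ij})\omega_{ij}}{\ker(z,z_{i1})},\qquad i\in H.$$
The right side is a $C^1$ map of $d+N<hq$ variables, so its image is null in $\mathbb R^{hq}$. The claim follows. It therefore suffices to cover the bad configurations by finitely many smooth parametrizations, each saving at least $d+1$ of the $hq$ parameters.

(a) Suppose $m_c+1$ points lie in a flat of codimension $c$. Then $\lfloor d/c\rfloor+1$ of them are affine combinations of the remaining $q-c+1$. Describing each by $q-c$ affine coefficients saves $c(\lfloor d/c\rfloor+1)\ge d+1$ parameters.

(b) Since $c$ divides $d$, we have $m_c-1>m_{c+1}$. By (a), any $m_c-1$ of the points in $\Lambda$ span $\Lambda$. So each point in $\Lambda$ is dependent.

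Suppose a point $p_j\notin\Lambda$ is also dependent. First express $d/c$ of the points in $\Lambda$ through the other $q-c+1$, which saves $d$ parameters. Then express $p_j$ through at most $q$ other points, which saves at least one more. The first step does not involve $p_j$, so this is a smooth parametrization. ∎

**Lemma 4.** *Let $h\ge h^*$, and let $p$ satisfy (a) and (b). Then one of the following holds.*

*(i) Some ball is contained in $D(p')$ for all $p'$ near $p$.*

*(ii) The region $D(p)$ has empty interior, $h=h^*$, and there are convex weights $w_i$ such that $\sum_iw_ip_i'\in D(p')$ for all $p'$ near $p$.*

*Proof.* Since $h>(q+1)f$, the region $D(p)$ is nonempty. Translate so that $0$ is in its relative interior. Let $V=D(p)^\perp$ and
$$N(u)=\#\{i:u\cdot p_i>0\},\qquad U=\{u\ne0:N(u)\le f\}.$$

*Step 1: the convex cone generated by $U$ is $V$.* If $u\in U$, at least $h-f$ points satisfy $u\cdot p_i\le0$, so $u\cdot y\le0$ on $D(p)$. As $0$ is relatively interior, $u\in V$.

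If the cone is not all of $V$, some nonzero $v\in V$ has $u\cdot v\le0$ for all $u\in U$. Write each hull in the definition of $D(p)$ as a finite intersection of halfspaces. Those with $0$ on the boundary have outer normals in $U$. Hence $\varepsilon v\in D(p)$ for small $\varepsilon>0$, contradicting $v\perp D(p)$.

If $V=\{0\}$, then $N(u)\ge f+1$ for every unit vector $u$. Strict inequalities persist under small perturbations. Compactness of the sphere and (2) then give (i). Assume from now on that $V\ne\{0\}$.

*Step 2: counting.* Fix $u\in U$. By Step 1 and Carathéodory's theorem for cones, there are linearly independent $a_1,\dots,a_c\in U$ with $u+a_1+\dots+a_c=0$. Put $a_0=u$ and $\Lambda_u=\{a_0,\dots,a_c\}^\perp$, a flat of codimension $c$. Every point outside $\Lambda_u$ has positive inner product with some $a_l$. Therefore
$$h\le\sum_{l=0}^cN(a_l)+\#\{i:p_i\in\Lambda_u\}\le\phi(c)\le h^*\le h.$$
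Equality holds throughout. Thus $N(u)=f$, the flat $\Lambda_u$ contains exactly $m_c$ points, and $\phi(c)=h^*=h$.

*Step 3: $0$ is a convex combination of points orthogonal to all of $U$.* If some $\Lambda_u$ has codimension $q$, then $0$ is itself one of the points, and we are done.

Otherwise, Lemma 2 and (b) show that all the flats $\Lambda_u$ equal the affine hull $\Lambda$ of the dependent points. In particular $0\in\Lambda$ and $\Lambda\perp U$.

Fix $u\in U$. Then $0$ is a convex combination of the points in the hyperplane $u^\perp$. If it were not, some $v$ would have negative inner product with all of them. For small $\varepsilon>0$, only $N(u)=f$ points would then satisfy $(u+\varepsilon v)\cdot p_i\ge0$, contradicting (2).

Suppose a point $p_j\notin\Lambda$ has positive weight in this combination. Then $p_j$ is an affine combination of $0$ and other points in $u^\perp$. Also, $0$ is an affine combination of the points in $\Lambda\subset u^\perp$. So $p_j$ lies in the affine hull of the other points in $u^\perp$, which has dimension at most $q-1$. Thus $p_j$ is dependent, contradicting (b). Hence only points of $\Lambda$ have positive weight.

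*Step 4: perturbation.* Let $w$ be the weights from Step 3, and put $x'=\sum_iw_ip_i'$. Fix a unit vector $u$, and consider $(u',p')$ close to $(u,p)$.

If $u\notin U$, at least $f+1$ indices satisfy $u'\cdot(p_i'-x')>0$. If $u\in U$, the $f$ indices counted by $N(u)$ satisfy this inequality, and none of them is in the support of $w$. Since $\sum_iw_i\,u'\cdot(p_i'-x')=0$, some index in the support satisfies $u'\cdot(p_i'-x')\ge0$. Again we have $f+1$ indices. Compactness of the sphere and (2) give (ii). ∎

By Lemmas 3 and 4, almost surely each point of $\Omega$ has a neighborhood on which $D$ has a $C^s$ selection, either a constant or $\sum_iw_ig_i$. Combine finitely many of these by a smooth partition of unity. Since each $D(z)$ is convex, the result is a $C^s$ selection on $\Omega$. Lemma 1 completes Part I.

**Part II.** By Lemma 1, it suffices to find a nonempty open set of coefficients for which $D$ has no $C^1$ selection. By Assumption 2, the values and first derivatives of all $g_i$ at $z_0$ can be prescribed freely. Below, $a_0,\dots,a_c$ are the unit vertices of a regular simplex in $\mathbb R^c$, so $\sum_la_l=0$ and $a_l\cdot a_{l'}<0$ for $l\ne l'$.

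*Case 1: $h\le(q+1)f$.* Take $c=q$ and place the points $g_i(z_0)$ near the vertices, at most $f$ near each. Any $x\in D(z_0)$ would satisfy $a_l\cdot x<0$ for all $l$, which is impossible. So $D(z_0)$ is empty.

*Case 2: $(q+1)f<h<h^*$.* Choose $c$ with $h<\phi(c)$, and put
$$r=q-c+1,\qquad m=h-(c+1)f+1.$$
Then $1\le m-r\le\lfloor d/c\rfloor$. Write $y=(y',y'')\in\mathbb R^{q-c}\times\mathbb R^c$, and prescribe the following at $z_0$.

- The points $g_1,\dots,g_r$ affinely span $\{y''=0\}$ and have zero derivative.
- The points $g_{r+1},\dots,g_m$ lie in that flat, and the derivative of $(g_i'')_{r<i\le m}$ is onto. This is possible because $c(m-r)\le d$.
- Of the remaining points, $f-1$ are at $(0,a_0)$ and $f$ are at each of $(0,a_1),\dots,(0,a_c)$.

For nearby coefficients and nearby $z$, the affine hull of $g_1(z),\dots,g_r(z)$ is the zero set of a map $\pi_z(y)=y''-M(z)y'-b(z)$, with $M$ and $b$ of class $C^1$. Put
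$$\Phi(z)=\big(\pi_z(g_i(z))\big)_{r<i\le m}.$$
For the prescribed coefficients, $\Phi(z_0)=0$ and $\Phi'(z_0)$ is onto. By the implicit function theorem, for all nearby coefficients there is an interior point $z_1$ near $z_0$ with the same two properties. For $i>m$, the signs of $a_l\cdot\pi_z(g_i(z))$ near $z_1$ are those of the prescribed configuration.

Suppose $F$ is a selection that is differentiable at $z_1$. Each function $a_l\cdot\pi_{z_1}$ is positive on at most $f$ of the points $g_i(z_1)$, so it is nonpositive at $F(z_1)$. Since the $a_l$ span $\mathbb R^c$ and sum to zero, $\pi_{z_1}(F(z_1))=0$.

Given $\zeta\in\mathbb R^d$ and an affine function $\beta:\mathbb R^q\to\mathbb R$, set $z=z_1+\varepsilon\zeta$ and $A_\varepsilon=a_0\cdot\pi_z+\varepsilon\beta$. Then
$$A_\varepsilon(g_i(z))=\varepsilon\theta_i+o(\varepsilon)\quad(i\le m),\qquad A_\varepsilon(F(z))=\varepsilon\theta_F+o(\varepsilon),$$
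where $\theta=(\theta_1,\dots,\theta_m)$ and $\theta_F$ are linear in $(\zeta,\beta)$.

The map $(\zeta,\beta)\mapsto\theta$ is onto. Indeed, $\theta_i=\beta(g_i(z_1))$ for $i\le r$, so $\beta$ sets these coordinates, and $\zeta$ then sets the others. The pair $(\zeta,\beta)=(0,1)$ gives $\theta=(1,\dots,1)$ and $\theta_F=1$. Choose a linear right inverse that sends $(1,\dots,1)$ to $(0,1)$. On its image,
$$\theta_F=\sum_{i\le m}\lambda_i\theta_i\qquad\text{with}\qquad\sum_{i\le m}\lambda_i=1.$$

Pick $j$ with $\lambda_j>0$, and let $\theta$ be the $j$th unit vector. Then $\theta_F>0=\theta_i$ for $i\ne j$. For small $\varepsilon>0$, the inequality $A_\varepsilon(g_i(z))\ge A_\varepsilon(F(z))$ can hold only for $i=j$ and for the $f-1$ points near $(0,a_0)$. That is at most $f$ points, contradicting (2).

**Part III.** If $n>n^*$, Lemma 4 always gives (i). The partition of unity then yields a continuous $F$ and a $\delta>0$ such that $D(z)$ contains the ball of radius $\delta$ about $F(z)$ for all $z$. Since $\mathcal H$ is dense, it contains a selection.

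Now let $q=1$ and $n=n^*$, so $h=2f+d+1$. Let $P$ be the set of $z$ at which $D(z)$ is a single point. By Lemma 3(a), at each $z\in P$ exactly $d+1$ predictions coincide, with $f$ strictly above them and $f$ strictly below.

Fix $i_0\in H$ and a set $I$ of $d$ other benign agents. Condition on all coefficients except $\omega_{i1}$, $i\in I$. Then
$$g_i(z)-g_{i_0}(z)=\ker(z,z_{i1})\big(\omega_{i1}-\Theta_i(z)\big),\qquad i\in I,$$
for a $C^1$ map $\Theta:\mathbb R^d\to\mathbb R^d$. By Sard's theorem, almost surely the map $(g_i-g_{i_0})_{i\in I}$ has an invertible derivative at each of its zeros. Hence $P$ is finite.

Near $z_1\in P$, the set $D(z)$ is the range of the $d+1$ predictions that coincide at $z_1$. Its length is at least a positive multiple of $\|z-z_1\|$. The average of these predictions is at least $1/(d+1)$ of that length away from both endpoints. Use this average near $P$ and Lemma 4(i) elsewhere. Gluing gives $F\in C^1$ and $\delta>0$ with
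$$[F(z)-\delta\Delta(z),\,F(z)+\delta\Delta(z)]\subseteq D(z),\qquad\Delta(z)=\min\{1,\operatorname{dist}(z,P)\}.$$

Approximate $F$ in $C^1$ by an element of $\mathcal H$, and correct the values on $P$ using fixed interpolating functions in $\mathcal H$. This gives $G\in\mathcal H$ with $G=F$ on $P$ and $\|G-F\|_{C^1}$ as small as we like. Then $|G-F|\le\delta\Delta$, so $G$ is a selection. Lemma 1 completes the proof. ∎

### 5.3 Proof of Theorem 2

The set $D(z)$ is the interval spanned by $k$ consecutive order statistics of the benign predictions. On $E_L$, each of its endpoints minus $\bar g$ is $L$-Lipschitz.

Divide $\Omega$ into $\lceil L/\delta\rceil^d\le(2L/\delta)^d$ equal cubes. If the interval is shorter than $\delta$ somewhere, then on $E_L$ it is shorter than $2\delta$ at the center of a cube. At that center, some benign value $y$ has $k-1$ others in $[y,y+2\delta]$. The values are independent, with densities at most $1/(\sqrt{2\pi}\sigma)$. For a given center, this has probability at most
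$$h\binom{h-1}{k-1}\Big(\frac\delta\sigma\Big)^{k-1}\le n\Big(\frac{en\delta}{(k-1)\sigma}\Big)^{k-1}.$$
A union bound over the centers gives the stated probability.

Otherwise the interval has length at least $\delta$ everywhere. Extend its midpoint minus $\bar g$ to an $L$-Lipschitz function on $\mathbb R^d$, and mollify at radius $\delta/(2L)$. The function moves by at most $\delta/2$, and its derivatives of order $1\le j\le s$ are at most $C_{s,d}L(L/\delta)^{j-1}$. Adding $\bar g$ back gives a selection, whose values are bounded by $R$. Apply Lemma 1. ∎

### 5.4 Proof of Theorem 3

**Part I.** Put $\nu=n-2f\ge1$, $j=\min\{\nu,d\}$, $b=\lceil\nu/d\rceil$ and $m=\nu+b$. The hypothesis gives $\nu\le d(d+1+f)/(d+1)$ and $\nu\le d+f-1\le df$. Therefore
$$j+1\le m\le(j+1)b,\qquad m-j-1\le f,\qquad b\le f.$$

By Assumption 2 and the implicit function theorem, the following has positive probability. At an interior point $z_1$, there are $j+1$ benign predictions with a common value and affinely independent gradients, and the other benign predictions lie strictly on prescribed sides of that value.

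Let $m-j-1$ Byzantine agents copy these $j+1$ predictions, so that each is reported at most $b$ times in total. Let the other Byzantine agents report one of them plus a nonzero constant. Choose the sides so that, of the $n-m=2f-b$ reports away from the common value, $f$ are below it and $f-b$ are above it.

Suppose a valid rule has bounded norm over all test sets. The compactness argument of Lemma 1 gives $F\in C^1$ such that, at every point, at least $f+1$ reports are $\ge F$ and at least $f+1$ are $\le F$. So $F(z_1)$ is the common value.

The facets of a simplex have no common point. Hence $\nabla F(z_1)$ lies outside the convex hull of some $j$ of the $j+1$ gradients. Moving slightly from $z_1$ in a separating direction makes $F$ exceed those $j$ predictions. Then at most $b+(f-b)=f$ reports are $\ge F$, a contradiction.

**Part II.** We use two published results on $C^{1,1}(\mathbb R^d)$.

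1. If every restriction of given data to at most $N=3\cdot2^{d-1}$ points has an interpolant of norm at most $1$, then the full data have an interpolant of norm at most $C_d$. This fails with $N-1$ in place of $N$ (Brudnyi and Shvartsman, 2001).
2. Let a closed convex subset of $\mathbb R$ be given at each point of $\mathbb R^d$. If every subfamily of at most $2^{d+1}$ sets has a selection of norm at most $1$, then the whole family has one of norm at most $C_d$ (Jiang, Luli and O'Neill, 2020, Theorems 1.2 and 1.3).

By the first result, for every $M$ there are data $v$ on $Z=\{z_1,\dots,z_N\}$ with $\|v\|_{X,Z}>M$, and functions $F_j$ in the unit ball that agree with $v$ on $Z\setminus\{z_j\}$. If $n\le(N+1)f$, split the agents into groups $0,\dots,N$ of size at most $f$, where group $0$ consists of the Byzantine agents. Let group $0$ report $v$, and let group $j$ hold $F_j$. At least $n-f$ agents report $v(z_j)$ at $z_j$, so (3) forces $\hat\mu=v$.

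For the upper bound, at most $2f$ benign predictions lie outside $D(z)$ at any one point. If $h>2^{d+2}f$, then for any $2^{d+1}$ points a single benign prediction lies in $D$ at all of them. The second result gives a selection of norm at most $C_d$, which is feasible in Step 2 of Algorithm 1. ∎

## 6. Toy example

The role of $d$ can be seen by hand. Take $q=f=1$ and use coordinates centered at an interior point.

For $d=1$ and $n=4$, let the benign predictions be $z$, $-z$ and $-1$. Near the origin $D(z)=\{-|z|\}$, so a kink is forced. A fifth agent removes it. If that agent predicts $1$, the constant $0$ is a local selection. If it predicts $-2$, the constant $-1$ is one.

For $d=2$, five agents no longer suffice. With coordinates $(x,y)$, let the benign predictions be $x$, $y$, $0$ and $-1$. Near the origin, a selection $F$ satisfies $F(0,0)=0$ and $F\le0$ on both axes. If it is differentiable, its gradient at the origin is therefore zero. But $F(-\tau,-\tau)=-\tau$ for small $\tau>0$. The obstruction survives small perturbations, because the three graphs still meet transversally.

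For the SARCOS experiment of Zhang et al., $d=21$ and $f=5$. The threshold is $37$ agents for one joint torque, and $49$ for all seven jointly. A worst-case curvature bound for one torque would need more than fifteen million.

## 7. Conclusion

A valid aggregate of noisy GPR predictions can almost surely be kept smooth exactly when $n\ge\max\{3f+d+q,\ (q+2)f+\lfloor d/q\rfloor+1\}$. Choosing the smoothest function through the safe sets attains this threshold. Three points remain open: the size of the failure probability below the threshold, the kernel-norm statement at $n=n^*$ for $q\ge2$, and the exact threshold against attackers restricted to smooth reports.
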